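# RANDOM INTEGRAL POINTS OF CONVEX POLYHEDRA

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $A$ be an integral matrix with $n$ columns whose minors are at most $\Delta$ in absolute value, and let the polyhedron

$$P(b)=\{x \mid Ax\ge b\}$$

be bounded and contain an integral point. Hoffman and Kruskal [15] determined the matrices for which, whenever $b$ is integral, a best point of $P(b)$ for any linear objective can be found among the integral points. For arbitrary $A$, Cook, Gerards, Schrijver and Tardos [6] showed that a best real point and a best integral point can be chosen within $n\Delta$ of each other in every coordinate.

These results concern optimal points. The present paper concerns typical ones. Draw $x$ uniformly from $P(b)$, and draw $z$ uniformly from the integral points of $P(b)$. We prove that the two draws can be made together in such a way that, with probability one,

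$$\|x-z\|_\infty\le n\Delta .$$

The constant is the same as for optimal points, however large or thin the polyhedron may be.

This is a consequence of Theorem 1, which compares random points in two cosets of an arbitrary lattice under a product of log-concave weights. Theorem 2 contains the bound just stated, and bounds the motion of a random integral point when $b$ changes. Theorem 3 bounds the motion of a random real point; it is a counterpart for distributions of Hoffman's error bound [14]. Theorem 4 shows that, for two-sided systems with integral data, the integral points obey the same bound as the real ones exactly when $A$ satisfies the condition of Hoffman and Kruskal. These theorems are stated in Section 1 and proved in Sections 2 to 5. In Section 6 we derive a sharp lower bound for the spectral gap of a random walk on the integral solutions of a linear system. It depends on the size of the Graver vectors of the system, and not on the right-hand sides or the bounds on the variables.

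Results of this kind were known for particular systems. Efron's theorem [11] treats the single equation $\sum x_i=s$. Related couplings have been constructed for height functions with convex potentials [20] and for subgraphs with log-concave weights on the degrees [5]. Kannan and Vempala [16] compare real and integral points by rounding, provided the polyhedron contains a large ball. Leake and Mohammadi Yekta [17] have recently proved log-concavity properties and lower bounds for the *number* of integral points in totally unimodular polyhedra. Theorem 1 is about the *positions* of the points, and it puts no restriction on the system. The counting device behind it is adapted from Csikvári and Imolay [9].

## 1. DEFINITIONS AND THEOREMS

To *couple* two random points is to give a joint distribution under which each has its prescribed law. Any property claimed for a coupling is to hold with probability one.

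A vector $g$ is a *part* of a vector $u$, written $g\sqsubseteq u$, if each $g_i$ lies in the closed interval with ends $0$ and $u_i$. In that case $u-g$ is also a part of $u$. A *box* is a product of intervals. If a box contains $x$ and $x+u$, then it contains $x+g$ for every part $g$ of $u$.

A *lattice* $L$ is a discrete subgroup of $\mathbb R^m$, of any rank. A vector of $\mathbb R^m$ is *reduced* (with respect to $L$) if no non-zero vector of $L$ is a part of it.

A *weight* is a function

$$w(y)=w_1(y_1)\cdots w_m(y_m)$$

in which each $w_i:\mathbb R\to[0,\infty)$ is log-concave. The indicator function of a box is a weight. A log-concave sequence without internal zeros may serve as a factor, by geometric interpolation. For a countable set $X$ we write $w(X)=\sum_{y\in X}w(y)$. If $C$ is a coset of $L$ in $\mathbb R^m$ with $0<w(C)<\infty$, then $\mu_C$ denotes the probability distribution on $C$ proportional to $w$.

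**THEOREM 1.** *Let $w$ be a weight, and let $C$ and $C'$ be cosets of a lattice $L$, each of finite positive weight. Then random points $y$ and $y'$ with laws $\mu_C$ and $\mu_{C'}$ can be coupled so that $y'-y$ is reduced.*

No reduced vector can be excluded from the conclusion. Indeed, let $u$ be reduced, and let $w$ be the indicator function of the box $\{g\mid g\sqsubseteq u\}$. The cosets $L$ and $u+L$ meet this box only in $0$ and in $u$ respectively, so the difference $u$ is forced.

Two examples show how the theorem is used. Let $L$ consist of the integral vectors with sum zero. A reduced integral vector cannot have entries of both signs. Hence independent log-concave integer variables, conditioned on their sum, increase stochastically with that sum. This is Efron's theorem.

Next consider the integral solutions of a transportation problem with arbitrary bounds on the cells. Raise one supply and one demand by a unit, and suppose that both problems are feasible. A reduced difference is now a unit flow containing no cycle. Hence uniformly random solutions of the two problems can be coupled to differ along a single alternating path.

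We turn to polyhedra. Let $A$ be an $m$ by $n$ matrix of rank $n$, and let $v\in\mathbb R^m$. A *basic solution* for $v$ is a vector $A_B^{-1}v_B$, where $B$ is a set of $n$ linearly independent rows. Put

$$D(v)=\text{the convex hull of the basic solutions for } v .$$

When $A$ is integral, $\Delta$ denotes the largest absolute value of a minor of $A$. The uniform distribution on a bounded polyhedron refers to Lebesgue measure on its affine hull.

**THEOREM 2.** *Let $A$ be integral of rank $n$. Let $b$ and $b'$ be real vectors such that $P(b)$ and $P(b')$ are bounded and contain integral points. Let $x$ be uniform on $P(b)$, and let $z$ and $z'$ be uniform on the integral points of $P(b)$ and $P(b')$. Then*

(1.1) *$x$ and $z$ can be coupled so that $\|x-z\|_\infty\le n\Delta$;*

(1.2) *$z$ and $z'$ can be coupled so that $z'-z$ is within $n\Delta$ of $D(b'-b)$ in the maximum norm, and hence so that*
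$$\|z'-z\|_\infty\le n\Delta\,(1+\|b'-b\|_\infty).$$

*Both statements remain true if the points $p$ of $P(b)$ are weighted by $w(Ap-b)$ and those of $P(b')$ by $w(Ap-b')$, where $w$ is a weight whose factors are positive and continuous on $[0,\infty)$.*

By (1.1), the average of the integral points of $P(b)$ lies within $n\Delta$ of its centroid. Also, the proportion of the integral points lying in any set is at most the proportion of the volume lying within $n\Delta$ of that set. The density $e^{\beta c\cdot p}$ has the permitted form, because $c$ is a combination of the rows of $A$. Letting $\beta\to\infty$ returns the bound of [6] for optimal points.

The constant in (1.1) is nearly best possible. For $0<\theta<1$, the system

$$0\le x_1\le\theta,\qquad 0\le x_j-x_{j-1}\le\theta\ \ (1<j<n),\qquad 0\le x_n-\Delta x_{n-1}\le\theta$$

has the origin as its only integral solution, while $x_n$ reaches $\theta((n-1)\Delta+1)$.

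For real points the term $n\Delta$ disappears, and $A$ need not be integral.

**THEOREM 3.** *Let $A$ be a real matrix of rank $n$ and let $w$ be a weight. Suppose that $w(Ax-b)$ and $w(Ax-b')$ have finite positive integrals over $\mathbb R^n$. Then random points $x$ and $x'$ with densities proportional to these functions can be coupled so that $x'-x\in D(b'-b)$.*

In particular, uniform points of two bounded full-dimensional polyhedra $P(b)$ and $P(b')$ can be coupled so that, in every norm,

$$\|x'-x\|\le\max_B\|A_B^{-1}(b'-b)_B\| .$$

The same bound therefore holds for their centroids.

Theorem 3 also extends Efron's theorem to any number of equations. Take independent real variables with log-concave densities, and condition them first on $My=r$ and then on $My=r'$. Suppose the joint density has a finite positive integral over each of these two flats. On parametrizing the flats as $y=Ax-b$ and $y=Ax-b'$, we obtain a coupling whose difference lies in the convex hull of the basic solutions, in the usual sense, of $Mu=r'-r$.

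It remains to ask when the integral points do as well as the real ones. Following [15], we bound every row on both sides. Put

$$A_*=\begin{bmatrix}A\\-A\end{bmatrix},\qquad P_*(t)=\{x\mid A_*x\ge t\},$$

and let $D_*$ be formed from $A_*$ as $D$ was from $A$. Call $t$ *admissible* if it is integral and $P_*(t)$ contains an integral point. For admissible $t$, let $z_t$ be uniform on the integral points of $P_*(t)$.

**THEOREM 4.** *For an integral matrix $A$ of rank $n$, these three statements are equivalent:*

(1.3) *every $n$ by $n$ minor of $A$ is $0$, $+1$ or $-1$;*

(1.4) *for all admissible $t$ and $t'$ there is a coupling with $z_{t'}-z_t\in D_*(t'-t)$;*

(1.5) *for all admissible $t$ and $t'$ there is a coupling with $\|Az_{t'}-Az_t\|_\infty\le\|t'-t\|_1$.*

*If they hold and $\|t'-t\|_1=1$, then the coupling can be chosen so that $z_{t'}-z_t$ is always a basic solution for $t'-t$.*

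Statement (1.3) is the condition in Theorem 1 of [15], for rank $n$. If the identity matrix is adjoined to $A$, so that the variables are bounded as well, it becomes total unimodularity. Thus a matrix is totally unimodular exactly when a unit change in any one bound can always be absorbed by moving a uniformly random integral solution at most one unit in every variable and in every constraint.

These are existence theorems. We do not claim that the couplings can be computed efficiently.

## 2. PROOF OF THEOREM 1

Call a finite non-empty set $K$ *symmetric* if $c-K=K$ for some vector $c$. Such a $c$ is a sum of two points of $K$. The first lemma compares the sizes of two sets by means of their symmetric subsets.¹

> ¹ Counting pairs, applying induction to all terms but one, and cancelling the remaining term is the device by which Csikvári and Imolay [9, Theorem 1.11] show that an Eulerian graph has at least as many Eulerian orientations as orientations with any other prescribed in-degrees.

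**LEMMA 1.** *Let $U$ and $V$ be finite subsets of a real vector space. If every symmetric subset of $U$ has a translate contained in $V$, then $|U|\le|V|$.*

PROOF. We use induction on $|U|$. The empty set needs no proof, so let $U$ be non-empty. A single point is symmetric, and therefore $V$ is non-empty.

For a vector $\delta\ne0$ put

$$U_\delta=U\cap(U-\delta),\qquad V_\delta=V\cap(V-\delta).$$

Then $U_\delta$ is a proper subset of $U$, since a finite non-empty set is not closed under addition of $\delta$.

Let $K\subset U_\delta$ be symmetric, with $c-K=K$. The set $K\cup(K+\delta)$ lies in $U$, and it is symmetric with $c+\delta$ in place of $c$. So some vector $g$ translates it into $V$, and this means that $K+g\subset V_\delta$. Hence the pair $U_\delta,V_\delta$ satisfies the hypothesis, and by induction $|U_\delta|\le|V_\delta|$.

Now count the ordered pairs of distinct points according to their difference:

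$$|U|\,(|U|-1)=\sum_{\delta\ne0}|U_\delta|\le\sum_{\delta\ne0}|V_\delta|=|V|\,(|V|-1).$$

Since $k(k-1)$ is strictly increasing for $k\ge1$, it follows that $|U|\le|V|$. ∎

**LEMMA 2.** *Every vector $u$ has a reduced part $g$ with $u-g\in L$.*

PROOF. The parts of $u$ lying in $u+L$ form a finite set, which contains $u$. Let $g$ be one of least $\ell_1$-norm. If a non-zero $\ell\in L$ were a part of $g$, then $g-\ell$ would be a member of the same set with smaller norm. ∎

**LEMMA 3.** *Suppose that $w$ has bounded support. Let $X\subset C$ and $X'\subset C'$ be such that no vector of $X'-X$ is reduced. Then*

$$w(X)\,w(X')\le w(C\setminus X)\,w(C'\setminus X'). \tag{2.1}$$

PROOF. Each side is a sum over pairs of points, one from $C$ and one from $C'$. We group the pairs by their sum $s\in C+C'$. With

$$W(y)=w(y)\,w(s-y),$$

it is enough to prove, for each such $s$, that

$$\sum_{y\in X,\ s-y\in X'}W(y)\ \le\sum_{y\in C'\setminus X',\ s-y\in C\setminus X}W(y). \tag{2.2}$$

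Note that the variable of summation lies in $C$ on the left and in $C'$ on the right.

The function $W$ is the product of the functions $\omega_i(a)=w_i(a)\,w_i(s_i-a)$, each of which is log-concave and symmetric about $s_i/2$. For $\tau\in(0,\infty)^m$ let

$$R_\tau=\{y\mid \omega_i(y_i)>\tau_i\text{ for all }i\}.$$

Then $R_\tau$ is a bounded box, $s-R_\tau=R_\tau$, and

$$W(y)=\int \mathbf 1[\,y\in R_\tau\,]\,d\tau . \tag{2.3}$$

So it suffices to prove (2.2) with $W$ replaced by the indicator function of a bounded box $R$ satisfying $s-R=R$. That is, we must show $|U|\le|V|$ for the finite sets

$$U=\{y\in R\cap X\mid s-y\in X'\},\qquad V=\{y\in R\cap(C'\setminus X')\mid s-y\in C\setminus X\}.$$

We check the hypothesis of Lemma 1. Let $K\subset U$ be symmetric, with $c-K=K$, and put $u=s-c$. As $c\in C+C$, the vector $u$ lies in the coset $C'-C$. By Lemma 2 it has a reduced part $g$ in that coset. We claim that $K+g\subset V$.

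Let $y\in K$. Then $y\in R$. Also $y+u=s-(c-y)$ is in $R$, because $c-y\in K\subset R$. Since $g\sqsubseteq u$, it follows that $y+g\in R$.

The point $y+g$ lies in $C'$. It is not in $X'$, because $y\in X$ and $g$ is reduced. The point $s-y-g$ lies in $C$. It is not in $X$, because $s-y\in X'$ and $g$ is reduced. Hence $y+g\in V$, as claimed, and Lemma 1 gives $|U|\le|V|$. ∎

We can now prove the theorem. Suppose first that $w$ has bounded support, so that $\mu=\mu_C$ and $\mu'=\mu_{C'}$ have finite supports. Form a network with the following arcs:

- from a source to each $y$ in the support of $\mu$, with capacity $\mu(y)$;
- from each $y'$ in the support of $\mu'$ to a sink, with capacity $\mu'(y')$;
- from $y$ to $y'$, with infinite capacity, whenever $y'-y$ is reduced.

A flow of value $1$ is a coupling of the kind required.

Consider a cut of finite capacity. Let $X$ consist of the points $y$ on its source side, and $X'$ of the points $y'$ on its sink side. No vector of $X'-X$ is reduced. With $\alpha=\mu(X)$ and $\alpha'=\mu'(X')$, Lemma 3 gives

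$$\alpha\alpha'\le(1-\alpha)(1-\alpha'),\qquad\text{that is,}\qquad \alpha+\alpha'\le1 .$$

The capacity of the cut is $(1-\alpha)+(1-\alpha')\ge1$. By the max-flow min-cut theorem the flow exists.

For a general weight, multiply $w$ by the indicator function of $[-N,N]^m$ and let $N\to\infty$. The truncated laws converge to $\mu_C$ and $\mu_{C'}$, so the corresponding couplings are tight and a subsequence converges. The set $C\times C'$ is closed and discrete. The limit therefore gives no mass to a pair whose difference is not reduced. Theorem 1 is proved.

## 3. PROOF OF THEOREM 2

Say that a vector $y$ *agrees with* $u$ if $y_iu_i>0$ whenever $y_i\ne0$. If $u$ is a sum of vectors that agree with it, then each of them is a part of $u$. The next lemma is essentially the cone argument of [6].

**LEMMA 4.** *Let $A$ be a real matrix of rank $n$, and let $u=Ad-v$. Then*

$$d=d_0+h_1+\dots+h_r,\qquad 0\le r\le n,$$

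*where*

(3.1) *$d_0$ is a convex combination of basic solutions $e$ for $v$ such that $Ae-v$ agrees with $u$;*

(3.2) *each $Ah_j$ is a non-zero part of $u$.*

*If $A$ is integral, then in addition*

(3.3) *$h_j=\lambda_jg_j$, where $\lambda_j>0$, the vector $g_j$ is integral, $\|g_j\|_\infty\le\Delta$, and each non-zero entry of $Ag_j$ is, up to sign, an $n$ by $n$ minor of $A$.*

PROOF. The set $\Pi$ of those $e$ for which $Ae-v$ agrees with $u$ is a polyhedron containing $d$. It is defined by one of the conditions $A_ie\ge v_i$, $A_ie\le v_i$, $A_ie=v_i$ for each row $A_i$. Since $A$ has rank $n$, the polyhedron $\Pi$ has vertices, and these are basic solutions for $v$. Its recession cone consists of those $h$ for which $Ah$ agrees with $u$.

By Carathéodory's theorem, $d$ is a convex combination $d_0$ of vertices plus at most $n$ non-zero vectors $h_j$ on extreme rays of this cone. Every term of

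$$u=(Ad_0-v)+Ah_1+\dots+Ah_r$$

agrees with $u$, and $Ah_j\ne0$ because $A$ has rank $n$. This proves (3.1) and (3.2).

Each $h_j$ is annihilated by $n-1$ independent rows of $A$. It is therefore a positive multiple of the vector $g_j$ of suitably signed maximal minors of those rows. (If $n=1$, take $g_j=\pm1$.) Expansion of a determinant along a row now gives (3.3). ∎

Let $w$ be the weight in the statement of Theorem 2, with $w=1$ in the uniform case. Redefine each factor to be zero on the negative numbers; the result is again a weight.

**LEMMA 5.** *Let $p+\mathbb Z^n$ meet $P(b)$, and let $p'+\mathbb Z^n$ meet $P(b')$. Draw $q$ and $q'$ from these two intersections with probabilities proportional to $w(Aq-b)$ and $w(Aq'-b')$. Then $q$ and $q'$ can be coupled so that*

$$u=A(q'-q)-(b'-b)$$

*is reduced with respect to $A\mathbb Z^n$. Under this coupling, $q'-q$ is within $n\Delta$ of $D(b'-b)$.*

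PROOF. The map $q\mapsto Aq-b$ is one-to-one. It carries the law of $q$ to $\mu_C$, where $C$ is the coset $Ap-b+A\mathbb Z^n$. The same is true of $q'$ with $p'$ and $b'$. The first assertion is therefore Theorem 1.

Apply Lemma 4 to $d=q'-q$ and $v=b'-b$. If some $\lambda_j\ge1$, then $Ag_j\sqsubseteq Ah_j\sqsubseteq u$, although $Ag_j$ is a non-zero vector of the lattice. So every $\lambda_j<1$, and $\|d-d_0\|_\infty\le n\Delta$. ∎

Taking $p=p'=0$ gives the first part of (1.2). By Cramer's rule the entries of $A_B^{-1}$ are at most $\Delta$ in absolute value. Hence every point of $D(v)$ has maximum norm at most $n\Delta\|v\|_\infty$, which gives the second part.

To prove (1.1), let $k$ be a positive integer. Draw $x_k$ from $P(b)\cap k^{-1}\mathbb Z^n$ with probability proportional to $w(Ax_k-b)$. The grid $k^{-1}\mathbb Z^n$ is a union of finitely many cosets of $\mathbb Z^n$. Condition on the coset containing $x_k$, and apply Lemma 5 with $b'=b$ and $p'=0$. Since $D(0)=\{0\}$, mixing the resulting couplings gives a coupling with

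$$\|x_k-z\|_\infty\le n\Delta .$$

The affine hull of $P(b)$ is $z_0+H$, where $z_0$ is an integral point. The subspace $H$ is the kernel of a set of rows of $A$, so $H\cap\mathbb Z^n$ spans $H$. The function $w(Ax-b)$ is positive and continuous on $P(b)$. By convergence of Riemann sums in $z_0+H$, the law of $x_k$ tends to the law of $x$. The couplings all live on one compact set, so a subsequence converges, and the closed condition above holds in the limit. Theorem 2 is proved.

The number $n\Delta$ entered only through Lemma 4, and any other bound for vertices may be used in its place. For if $Ad$ is reduced, then $d$ is a vertex of the polyhedron $\{x\mid Ax\sqsubseteq Ad\}$, whose only integral point is $0$. So suppose that, in some norm, every vertex of every $P_*(t)$ with $t$ real lies within $\rho$ of an integral point of $P_*(t)$, whenever such points exist. Then (1.1) holds in that norm with the constant $\rho$.

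## 4. PROOF OF THEOREM 3

A real matrix cannot always be approximated by rational ones without creating new basic solutions. We therefore repeat the argument of Section 2 with volumes in place of numbers.

**LEMMA 6.** *Let $U$ and $V$ be compact subsets of $\mathbb R^n$. If every (finite) symmetric subset of $U$ has a translate contained in $V$, then $\operatorname{vol}U\le\operatorname{vol}V$.*

PROOF. We may suppose that $U$, and hence $V$, is non-empty. For $\varepsilon>0$, let $V^\varepsilon$ be the set of points of $\varepsilon\mathbb Z^n$ within $\varepsilon$ of $V$ in the maximum norm. Let $U^p=U\cap(p+\varepsilon\mathbb Z^n)$.

A symmetric subset of $U^p$ has a translate in $V$. A further translation by at most $\varepsilon$ puts it on the grid $\varepsilon\mathbb Z^n$, and so into $V^\varepsilon$. By Lemma 1, $|U^p|\le|V^\varepsilon|$. Integration over $p\in[0,\varepsilon)^n$ gives

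$$\operatorname{vol}U\le\varepsilon^n|V^\varepsilon|\le\operatorname{vol}\bigl(V+[-2\varepsilon,2\varepsilon]^n\bigr).$$

As $V$ is compact, the right side tends to $\operatorname{vol}V$ when $\varepsilon\to0$. ∎

A zero row of $A$ contributes a constant factor to each density and belongs to no basis. We may thus assume that there is none. Let $\mu$ and $\mu'$ be the two laws, and put $v=b'-b$ and $D=D(v)$.

The set $D$ is compact. By Strassen's theorem [22], a coupling with $x'-x\in D$ exists provided that $\mu(X)\le\mu'(X+D)$ for every compact set $X$. By inner regularity, it is enough to show that $\mu(X)+\mu'(X')\le1$ whenever $X$ and $X'$ are compact and $X'$ is disjoint from $X+D$. Equivalently, we must show

$$\mu(X)\,\mu'(X')\le(1-\mu(X))\,(1-\mu'(X')). \tag{4.1}$$

Write each side as an integral over pairs of points, and fix the sum $s$ of the pair. Put $\sigma=As-b-b'$ and $W(y)=w(y)\,w(\sigma-y)$. Then (4.1) will follow from

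$$\int_{x\in X,\ s-x\in X'}W(Ax-b)\,dx\ \le\int_{x'\notin X',\ s-x'\notin X}W(Ax'-b')\,dx' . \tag{4.2}$$

As in (2.3), we may replace $W$ by the indicator function of a box $R$ with $\sigma-R=R$. We may take $R$ closed; since no row of $A$ is zero, this changes the integrands only on null sets. Define the compact sets

$$U=\{x\in X\mid s-x\in X',\ Ax-b\in R\},\qquad V=\{x'\in U+D\mid Ax'-b'\in R\}.$$

The left side of (4.2) is $\operatorname{vol}U$. A point $x'$ of $V$ lies in $X+D$, so it is not in $X'$. Also $s-x'$ lies in $X'-D$, so it is not in $X$. The right side of (4.2) is therefore at least $\operatorname{vol}V$, and it remains to verify the hypothesis of Lemma 6.

Let $K\subset U$ be symmetric, with $c-K=K$, and put $u=A(s-c)-v$. The vectors $g$ with $Ag-v\sqsubseteq u$ form a compact set containing $s-c$. Choose one for which $\|Ag-v\|_1$ is least. No non-zero vector $Ah$ is a part of $Ag-v$, since otherwise $g-h$ would be a better choice. So Lemma 4, applied to $d=g$, has $r=0$, and $g\in D$.

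For $x\in K$, the box $R$ contains both $Ax-b$ and

$$Ax-b+u=\sigma-\bigl(A(c-x)-b\bigr).$$

Hence it contains

$$(Ax-b)+(Ag-v)=A(x+g)-b' .$$

Thus $K+g\subset V$. Lemma 6 gives (4.2), and Theorem 3 is proved.

## 5. PROOF OF THEOREM 4

Assume (1.3); it then holds for $A_*$ too. Put $v=t'-t$. Apply Lemma 5 to $A_*$, and let $d=z_{t'}-z_t$ under the resulting coupling. The vector $u=A_*d-v$ is integral and reduced.

Decompose $d$ by Lemma 4. If $r>0$, then $A_*g_1$ is non-zero, agrees with $u$, and by (3.3) has all its entries in $\{0,\pm1\}$. As $u$ is integral, $A_*g_1$ is a part of $u$, which is impossible. Hence $r=0$ and $d\in D_*(v)$. This is (1.4).

By Cramer's rule, each entry of $A_*(A_*)_B^{-1}$ is zero or a quotient of two $n$ by $n$ minors, and so lies in $\{0,\pm1\}$. Every basic solution $e$ therefore has $\|A_*e\|_\infty\le\|v\|_1$. The same bound holds throughout $D_*(v)$, and (1.5) follows.

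Now suppose also that $\|v\|_1=1$. By (3.1) there is a basic solution $e$ such that $A_*e-v$ agrees with $u$, and $e$ is integral by (1.3). If the basis of $e$ contains the row in which $v$ is non-zero, then $A_*e-v$ vanishes in that row. If it does not, then $e=0$. In either case the entries of $A_*e-v$ lie in $\{0,\pm1\}$, so this vector is a part of $u$. Then

$$A_*(d-e)=u-(A_*e-v)$$

is a part of $u$ which lies in the lattice. Hence $d=e$, which proves the last assertion of the theorem.

Conversely, suppose that $|\det A_B|\ge2$ for some $B$. Then $A_B\mathbb Z^n$ omits some unit vector, say the one belonging to the row $i\in B$. Let $k$ times this unit vector be its least positive multiple of the form $A_Bh$ with $h$ integral. Then $k\ge2$. Impose the conditions

$$A_jx=0\quad(j\in B,\ j\ne i),\qquad 0\le A_ix\le\tau,$$

and give the remaining rows fixed integral bounds wide enough to admit $0$ and $h$. Let $t$ and $t'$ correspond to $\tau=k-1$ and $\tau=k$, so that $\|t'-t\|_1=1$.

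The only integral point of $P_*(t)$ is $0$, and the integral points of $P_*(t')$ are $0$ and $h$. In every coupling, therefore,

$$A_i(z_{t'}-z_t)=k\ge2$$

with probability $1/2$. So (1.5) fails. Every basic solution $e$ for $t'-t$ either is zero or has $A_ie=1$, so (1.4) fails as well. Theorem 4 is proved.

## 6. HOW TO DRAW A RANDOM INTEGRAL POINT

Diaconis and Sturmfels [10] proposed to sample the integral solutions of a linear system by a random walk whose steps lie in the kernel of the matrix. Rapid convergence of heat-bath versions of such walks is known for two-way tables with a fixed number of rows [7, 8], and under certain conditions on the moves in fixed dimension [21]. Theorem 1 gives a bound which involves only one parameter of the kernel.

Let $L\subset\mathbb Z^m$ be a non-zero lattice. A *Graver vector* [13] is a non-zero vector of $L$ which has no part in $L$ other than $0$ and itself. There are finitely many of them. By repeated splitting, every vector of $L$ is a sum of Graver vectors which agree with it. Let $G$ be the largest $\ell_1$-norm of a Graver vector.

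Let $C\subset\mathbb Z^m$ be a coset of $L$, and let $w$ be a weight of bounded support with $w(C)>0$. The main example is the uniform distribution on

$$\{y\in\mathbb Z^m\mid My=r,\ c\le y\le c'\}, \tag{6.1}$$

with $L$ the integral kernel of $M$. One step of the *$k$-coordinate walk* chooses $k$ of the $m$ coordinates uniformly at random and redraws them from $\mu_C$, conditioned on the values of all the others.

**THEOREM 5.** *If $G\le k\le m$, then for every such $C$ and $w$ the spectral gap of the $k$-coordinate walk is at least*

$$\binom kG\Big/\binom mG .$$

The bound is attained. Let $L$ be generated by a vector $g$ with $G$ entries equal to $1$ and the rest equal to $0$, and let $\mu_C$ be uniform on $\{0,g\}$. A step redraws the whole state if the chosen coordinates include the support of $g$, and otherwise does nothing. The gap is the probability of this event, which is the stated ratio.

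The proof uses the coupling in the following lemma, and then a standard induction.²

> ² The inequality of Lemma 7 is a form of the spectral independence of Anari, Liu and Oveis Gharan [2]. It is known that suitable couplings imply such inequalities; see [18]. The induction goes back to Carlen, Carvalho and Loss [4], and in this form to Alev and Lau [1]. The new ingredient here is the coupling.

**LEMMA 7.** *If $y$ has law $\mu_C$, then every function $f$ of $y$ satisfies*

$$\sum_{j=1}^m\operatorname{Var}\bigl(\mathbb E[f\mid y_j]\bigr)\le G\operatorname{Var}f .$$

PROOF. Let $a\ne a'$ be two values which $y_i$ takes with positive probability. The points of $C$ with $y_i=a$ form a coset of the lattice

$$L_i=\{\ell\in L\mid \ell_i=0\},$$

and so do those with $y_i=a'$. By Theorem 1, the two conditional laws can be coupled so that $u=y'-y$ is reduced with respect to $L_i$.

Write $u\in L$ as a sum of Graver vectors which agree with it. None of them lies in $L_i$, so each contributes at least $1$ to $|u_i|=|a'-a|$. Hence

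$$\|y'-y\|_1\le G\,|a'-a| . \tag{6.2}$$

Now consider the operator $Tf=\sum_j\mathbb E[f\mid y_j]$ on functions of mean zero. It is self-adjoint, and $\langle f,Tf\rangle$ is the left side of the inequality to be proved. So it suffices to show that every positive eigenvalue $\lambda$ is at most $G$.

Let $f$ be an eigenfunction for $\lambda$, and put $f_j(a)=\mathbb E[f\mid y_j=a]$. Then

$$\lambda f(y)=\sum_jf_j(y_j).$$

Let $\kappa$ be the largest of the quotients $|f_j(a')-f_j(a)|/|a'-a|$, taken over all $j$ and all pairs of distinct values of $y_j$. Since $f$ is not constant, $\kappa>0$. Suppose that it is attained at $i,a,a'$. Using the coupling (6.2), we find

$$\lambda\kappa\,|a'-a|=\bigl|\mathbb E[\lambda f(y')-\lambda f(y)]\bigr|\le\kappa\,\mathbb E\|y'-y\|_1\le\kappa G\,|a'-a| .$$

Hence $\lambda\le G$. ∎

PROOF OF THEOREM 5. Fix $f$. For a set $S$ of coordinates, let $V(S)$ be the expected conditional variance of $f$ given the coordinates outside $S$. Let $V_j$ be the average of $V(S)$ over the sets of size $j$. Then $V_m=\operatorname{Var}f$, and $V_k$ is the Dirichlet form of the $k$-coordinate walk at $f$.

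Fixing the coordinates outside $S$ replaces the corresponding factors of $w$ by indicator functions of single points. These are log-concave, so Lemma 7 applies to every such conditional law. By the law of total variance it gives

$$\sum_{i\in S}\bigl(V(S)-V(S\setminus\{i\})\bigr)\le G\,V(S).$$

Averaging over the sets of size $j$, we get $V_{j-1}\ge(1-G/j)\,V_j$. Therefore

$$V_k\ \ge\ \prod_{j=k+1}^m\Bigl(1-\frac Gj\Bigr)\operatorname{Var}f\ =\ \frac{\binom kG}{\binom mG}\operatorname{Var}f ,$$

which is the assertion. ∎

The transition operator of the walk is an average of orthogonal projections, so it has no negative eigenvalues. Consequently the $G$-coordinate walk on the set (6.1), started from any point of the set, is within $\varepsilon$ of the uniform distribution in total variation after at most

$$\left\lceil\binom mG\Bigl(\sum_j\log(1+c'_j-c_j)+\log\frac1\varepsilon\Bigr)\right\rceil$$

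steps. For fixed $G$, each step can be carried out in polynomial time by bisection and Barvinok's counting algorithm [3]. The whole procedure is then polynomial in the binary length of the data and in $\log(1/\varepsilon)$.

Theorem 5 is useful only when $G$ is small compared with $m$, but this happens for large classes of systems. If $M$ has $p$ rows and entries of absolute value at most $a$, then $G\le(2pa+1)^p$, whatever the number of columns [12]. For $p\times q\times N$ tables with all line sums prescribed, $G$ is bounded in terms of $p$ and $q$ alone [19]. With these parameters fixed, the walk converges in polynomially many steps for all right-hand sides and all bounds on the variables.

## BIBLIOGRAPHY

[1] ALEV, V. L., and LAU, L. C., "Improved analysis of higher order random walks and applications," Proceedings of STOC, 2020.

[2] ANARI, N., LIU, K., and OVEIS GHARAN, S., "Spectral independence in high-dimensional expanders and applications to the hardcore model," Proceedings of FOCS, 2020.

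[3] BARVINOK, A. I., "A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed," Mathematics of Operations Research, Vol. 19, 1994.

[4] CARLEN, E. A., CARVALHO, M. C., and LOSS, M., "Determination of the spectral gap for Kac's master equation and related stochastic evolution," Acta Mathematica, Vol. 191, 2003.

[5] CHEN, Z., and GU, Y., "Fast sampling of b-matchings and b-edge covers," Proceedings of SODA, 2024.

[6] COOK, W., GERARDS, A. M. H., SCHRIJVER, A., and TARDOS, É., "Sensitivity theorems in integer linear programming," Mathematical Programming, Vol. 34, 1986.

[7] CRYAN, M., DYER, M., GOLDBERG, L. A., JERRUM, M., and MARTIN, R., "Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows," SIAM Journal on Computing, Vol. 36, 2006.

[8] CRYAN, M., DYER, M., and RANDALL, D., "Approximately counting integral flows and cell-bounded contingency tables," SIAM Journal on Computing, Vol. 39, 2010.

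[9] CSIKVÁRI, P., and IMOLAY, A., "Covers, orientations and factors," arXiv:1905.06678.

[10] DIACONIS, P., and STURMFELS, B., "Algebraic algorithms for sampling from conditional distributions," Annals of Statistics, Vol. 26, 1998.

[11] EFRON, B., "Increasing properties of Pólya frequency functions," Annals of Mathematical Statistics, Vol. 36, 1965.

[12] EISENBRAND, F., HUNKENSCHRÖDER, C., and KLEIN, K.-M., "Faster algorithms for integer programs with block structure," Proceedings of ICALP, 2018.

[13] GRAVER, J. E., "On the foundations of linear and integer linear programming I," Mathematical Programming, Vol. 9, 1975.

[14] HOFFMAN, A. J., "On approximate solutions of systems of linear inequalities," Journal of Research of the National Bureau of Standards, Vol. 49, 1952.

[15] HOFFMAN, A. J., and KRUSKAL, J. B., "Integral boundary points of convex polyhedra," in Linear Inequalities and Related Systems (H. W. Kuhn and A. W. Tucker, eds.), Princeton University Press, 1956, pp. 223–246.

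[16] KANNAN, R., and VEMPALA, S., "Sampling lattice points," Proceedings of STOC, 1997.

[17] LEAKE, J., and MOHAMMADI YEKTA, M., "Log-concavity and approximate counting for totally unimodular polytopes," arXiv:2609.39917, 2026.

[18] LIU, K., "From coupling to spectral independence and blackbox comparison with the down-up walk," Proceedings of APPROX/RANDOM, 2021.

[19] SANTOS, F., and STURMFELS, B., "Higher Lawrence configurations," Journal of Combinatorial Theory, Series A, Vol. 103, 2003.

[20] SHEFFIELD, S., Random Surfaces, Astérisque, Vol. 304, 2005.

[21] STANLEY, C., and WINDISCH, T., "Heat-bath random walks with Markov bases," Advances in Applied Mathematics, Vol. 92, 2018.

[22] STRASSEN, V., "The existence of probability measures with given marginals," Annals of Mathematical Statistics, Vol. 36, 1965.
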